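# A Short Proof that Extended and Usual Sums of Maximal Monotone Operators Coincide under a Qualification Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two maximal monotone operators on a real Banach space $X$, and suppose that the projections on $X$ of the domains of their Fitzpatrick functions have an absorbing difference. García, Lassonde and Revalski proved that the sum of the $\varepsilon$-enlargements then has weak star closed values, and that the extended sum equals the usual one. We obtain both conclusions from one limit argument, which rests only on the theorems of Baire and Tychonoff. The same argument treats precompositions with continuous linear mappings under the analogous condition.

*Keywords:* Monotone operators, enlargements, extended sums, extended compositions, Fitzpatrick function

*Mathematics Subject Classification:* 47H05, 46A30, 52A41

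## 1. Introduction

Adding two maximal monotone operators may destroy maximality. Guided by the formula of Hiriart-Urruty and Phelps [10] for the subdifferential of a sum, Revalski and Théra [12] introduced a larger operator, the *extended sum*. It is obtained by adding the $\varepsilon$-enlargements, taking the weak star closure and letting $\varepsilon$ decrease to zero. One then wants to know when this operation adds nothing to the usual sum.

García, Lassonde and Revalski answered this in [9, Theorem 3.7], which we regard as the main theorem of their paper. Under a condition of Robinson–Rockafellar type, in any Banach space, the sum of the enlargements has weak star closed values and the two sums agree. Related closedness results had been obtained in [15, 17]. The proof in [9] reduces closedness to bounded nets by the Krein–Šmulian theorem, bounds the summands by the Banach–Steinhaus theorem and applies the Banach–Alaoglu theorem. The last two steps are then repeated to identify the two sums. Boţ and Csetnek [3] (see also [6]) later proved closedness for enlargements defined by representative functions, under a weaker interiority condition.

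There are two possible shortcuts, each with a limitation. One can apply the Attouch–Brezis theorem [1] to the support functions of the enlargements, but that theorem already contains the required closedness criterion for sums of weak star closed convex sets. In reflexive spaces, one can deduce the equality of the two sums from the maximality of the usual sum [14]. The counterexamples of Yang [18], simplified by Boţ [2], show that this second route is unavailable in general Banach spaces.

Our purpose is to give a direct proof that dispenses with bounded nets. If $u_\alpha^*+v_\alpha^*$ converges weak star, we let a subnet of $\{u_\alpha^*\}$ converge pointwise, allowing infinite values. One inequality then shows that the limit is bounded above near the origin, so that it is both finite and continuous. This gives the two conclusions at once, without the three theorems used in [9] and without any separation or duality theorem. The ingredients are classical, and our contribution is the way they are combined.

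Section 2 contains two elementary lemmas with their proofs, and Section 3 proves the theorem. Section 4, which is not needed for that proof, recovers the three theorems of [9] on compositions.

## 2. Preliminary notions and results

All Banach spaces are real, $B_X$ is the closed unit ball of $X$, and operators have nonempty graphs. A set $K\subset X$ is *absorbing*, written $0\in\operatorname{core}K$, if each $h\in X$ satisfies $th\in K$ for some $t>0$.

Let $T:X\rightrightarrows X^*$ be monotone. For $\varepsilon\ge0$, its *$\varepsilon$-enlargement* (see [4, 5]) is given by

$$T^\varepsilon x:=\{x^*\in X^*:\langle y^*-x^*,y-x\rangle\ge-\varepsilon\ \text{ for all }(y,y^*)\in\operatorname{Gr}(T)\}.\tag{1}$$

These sets increase with $\varepsilon$, and $T$ is maximal exactly when $T^0=T$. The *Fitzpatrick function* [7] of $T$ is

$$\varphi_T(x,x^*):=\langle x^*,x\rangle+\sup_{(y,y^*)\in\operatorname{Gr}(T)}\langle y^*-x^*,x-y\rangle .\tag{2}$$

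Expanding the pairing shows that $\varphi_T$ is a supremum of affine functions, hence convex. By definition, $x^*\in T^\varepsilon x$ means that $\varphi_T(x,x^*)\le\langle x^*,x\rangle+\varepsilon$. We put

$$D_T:=\operatorname{pr}_X\operatorname{dom}\varphi_T=\{a\in X:\varphi_T(a,a^*)<+\infty\text{ for some }a^*\in X^*\}.$$

If $T$ is maximal, then Fitzpatrick's inequality holds:

$$\varphi_T(x,x^*)\ge\langle x^*,x\rangle\quad\text{on }X\times X^*.\tag{3}$$

Indeed, if the supremum in (2) were negative, maximality would put $(x,x^*)$ in $\operatorname{Gr}(T)$, and the choice $(y,y^*)=(x,x^*)$ would give the value $0$.

For $x\in X$ and $\lambda\ge0$, consider the set

$$P_T(x,\lambda):=\{p\in B_X:\langle u^*,p\rangle\le1\ \text{ for all }u^*\in T^\lambda x\}.$$

It is closed, bounded and convex, and it contains $0$. The first lemma is a form of the estimate for enlargements in [5], also used in [9].

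**Lemma 2.1.** *Let $T$ be maximal monotone, $x\in X$, $\lambda\ge0$ and $a\in D_T$. Then $s(a-x)\in P_T(x,\lambda)$ for all sufficiently small $s>0$.*

**Proof.** Fix $a^*$ with $\varphi_T(a,a^*)<+\infty$. For $u^*\in T^\lambda x$, inequality (3) at the midpoint of $(x,u^*)$ and $(a,a^*)$, together with convexity, gives

$$\tfrac14\langle u^*+a^*,x+a\rangle\le\tfrac12\big(\langle u^*,x\rangle+\lambda+\varphi_T(a,a^*)\big).$$

Thus $\langle u^*,a-x\rangle\le2\lambda+2\varphi_T(a,a^*)-\langle a^*,x+a\rangle$, a bound independent of $u^*$. □

The second lemma is a special case of the Robinson–Ursescu theorem [13, 16]; see also [11]. Its proof is Banach's proof of the open mapping theorem, with a convex set in place of the unit ball.

**Lemma 2.2.** *Let $L:E\to X$ be a continuous linear mapping between Banach spaces, and let $C\subset E$ be a closed bounded convex set containing $0$. If $L(C)$ is absorbing, then it is a neighborhood of $0$.*

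**Proof.** Put $K:=L(C)$. Since $X=\bigcup_{n\ge1} n\overline K$, Baire's theorem gives an interior point $z$ of $\overline K$. Also $-tz\in K$ for some $t>0$, so by convexity $rB_X\subset\overline K$ for some $r>0$.

Given $h_0\in rB_X$, we can therefore choose successively $c_n\in C$, $n\ge0$, such that $h_{n+1}:=2(h_n-Lc_n)\in rB_X$. The series $\sum_{n\ge0}2^{-n-1}c_n$ converges absolutely and its partial sums lie in $C$, so its sum $c$ lies in $C$. By telescoping, $Lc=h_0/2$. Hence $\frac r2B_X\subset K$. □

## 3. The extended sum of two operators

The *extended sum* [12] of monotone operators $T_1,T_2:X\rightrightarrows X^*$ is

$$(T_1\underset{\rm ext}{+}T_2)(x):=\bigcap_{\delta>0}\overline{T_1^\delta x+T_2^\delta x}^{\,w^*}.$$

Assertions (*1*) and (*2*) below are Theorem 3.7 of [9], under the same hypotheses.

**Theorem 3.1.** *Let $X$ be a Banach space and let $T_1,T_2:X\rightrightarrows X^*$ be maximal monotone, with*

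$$0\in\operatorname{core}(D_{T_1}-D_{T_2}).\tag{4}$$

*Then, for all $x\in X$ and $\varepsilon\ge0$,*

$$\bigcap_{\delta>\varepsilon}\overline{T_1^\delta x+T_2^\delta x}^{\,w^*}=T_1^\varepsilon x+T_2^\varepsilon x.\tag{5}$$

*In particular:*

(*1*) *the set $T_1^\varepsilon x+T_2^\varepsilon x$ is $w^*$-closed;*

(*2*) *$T_1\underset{\rm ext}{+}T_2=T_1+T_2$.*

**Proof.** The left side of (5) is $w^*$-closed, which gives (*1*), and the case $\varepsilon=0$ is (*2*). In (5), only the inclusion $\subset$ needs proof.

Let $x^*$ belong to the left side. There are nets $\delta_\alpha\to\varepsilon$ in $(\varepsilon,\varepsilon+1]$, $u_\alpha^*\in T_1^{\delta_\alpha}x$ and $v_\alpha^*\in T_2^{\delta_\alpha}x$ with $u_\alpha^*+v_\alpha^*\xrightarrow{w^*}x^*$. Since $[-\infty,+\infty]^X$ is compact, we may pass to a subnet so that

$$\ell(h):=\lim_\alpha\langle u_\alpha^*,h\rangle\in[-\infty,+\infty]$$

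exists for every $h\in X$.

Put $P_i:=P_{T_i}(x,\varepsilon+1)$. By (4), every vector has a positive multiple of the form $(a_1-x)-(a_2-x)$ with $a_i\in D_{T_i}$. So $P_1-P_2$ is absorbing by Lemma 2.1. It is then a neighborhood of $0$, by Lemma 2.2 with $C=P_1\times P_2$ and $L(p,q)=p-q$. For $p\in P_1$ and $q\in P_2$,

$$\ell(p-q)=\lim_\alpha\big(\langle u_\alpha^*,p\rangle+\langle v_\alpha^*,q\rangle-\langle u_\alpha^*+v_\alpha^*,q\rangle\big)\le2+\|x^*\|.\tag{6}$$

As $\ell(th)=t\ell(h)$ for all real $t\ne0$, it follows that $|\ell|$ is bounded near $0$ and finite everywhere. Being a pointwise limit of linear functionals, $\ell$ is linear, so $\ell\in X^*$.

We now have $u_\alpha^*\xrightarrow{w^*}\ell$ and $v_\alpha^*\xrightarrow{w^*}x^*-\ell$. Passing to the limit in (1), for each fixed $(y,y^*)$, gives $\ell\in T_1^\varepsilon x$ and $x^*-\ell\in T_2^\varepsilon x$. □

**Remark 3.2.** (a) The nets above need not be norm bounded. The proof in [9] secures boundedness before taking limits, and this is where it needs the Krein–Šmulian theorem. In (6) the limit is taken first, so only the norm of $x^*$ appears. The compactness step is the one in the usual proof of the Banach–Alaoglu theorem, with $[-\infty,+\infty]$ replacing bounded intervals. Open mapping arguments such as Lemma 2.2 are also a standard tool in convex duality [19].

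(b) Condition (4) can be relaxed to the requirement that $Z:=\bigcup_{t>0}t(D_{T_1}-D_{T_2})$ be a closed linear subspace. If the left side of (5) is nonempty, then $x\in D_{T_1}\cap D_{T_2}$, and so

$$\operatorname{Dom}T_i-x\subset D_{T_i}-x\subset Z.$$

The same proof with the sets $P_i\cap Z$ shows that $\ell|_Z\in Z^*$. Since (1) only tests the vectors $y-x\in Z$, any Hahn–Banach extension of $\ell|_Z$ gives the required decomposition of $x^*$. Closedness under a generalized interiority condition is due to Boţ and Csetnek [3]. We do not treat their more general enlargements, and our step-by-step comparison of proofs is with [9] only.

## 4. Precompositions with linear mappings

Let $A:Y\to X$ be a continuous linear mapping between Banach spaces, with range $\mathrm R(A)$, and let $T:X\rightrightarrows X^*$ be monotone. Their *extended composition* (see [8, 9]) is

$$(A^*TA)_{\rm ext}(y):=\bigcap_{\delta>0}\overline{A^*T^\delta Ay}^{\,w^*}.$$

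The argument of Section 3 applies directly and gives [9, Theorem 4.6].

**Theorem 4.1.** *Let $T$ be maximal monotone and suppose that $0\in\operatorname{core}(\mathrm R(A)-D_T)$. Then, for all $y\in Y$ and $\varepsilon\ge0$,*

$$\bigcap_{\delta>\varepsilon}\overline{A^*T^\delta Ay}^{\,w^*}=A^*T^\varepsilon Ay.$$

*In particular, $A^*T^\varepsilon Ay$ is $w^*$-closed and $(A^*TA)_{\rm ext}=A^*TA$.*

**Proof.** Let $y^*$ belong to the left side. Choose $\delta_\alpha\to\varepsilon$ in $(\varepsilon,\varepsilon+1]$ and $u_\alpha^*\in T^{\delta_\alpha}Ay$ with $A^*u_\alpha^*\xrightarrow{w^*}y^*$. Pass to a subnet along which $u_\alpha^*$ converges pointwise to some $\ell:X\to[-\infty,+\infty]$.

Put $P:=P_T(Ay,\varepsilon+1)$. Every vector of $X$ has a positive multiple of the form $(a-Ay)-Az$ with $a\in D_T$ and $z\in Y$. Thus $P-A(B_Y)$ is absorbing by Lemma 2.1. It is a neighborhood of $0$ by Lemma 2.2, with $C=P\times B_Y$ and $L(p,z)=p-Az$. On this set $\ell\le1+\|y^*\|$, so $\ell\in X^*$ as before. Taking limits gives $\ell\in T^\varepsilon Ay$ and $A^*\ell=y^*$. The reverse inclusion is immediate. □

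For completeness, we also prove the correspondence between the two extended operations [9, Theorems 4.2 and 4.8], which needs no qualification condition. Let $G:=\operatorname{Gr}(A)$. On $Y\times X$, let $N_A$ be the operator with graph $G\times G^\perp$, and put $\widetilde T(y,x):=\{0\}\times Tx$. Define $J:Y^*\times X^*\to Y^*$ by $J(y^*,x^*):=y^*+A^*x^*$.

**Proposition 4.2.** (*1*) *If $T$ is monotone, then for all $y\in Y$ and $\varepsilon\ge0$,*

$$(N_A+\widetilde T^\varepsilon)(y,Ay)=J^{-1}(A^*T^\varepsilon Ay),\qquad (N_A\underset{\rm ext}{+}\widetilde T)(y,Ay)=J^{-1}\big((A^*TA)_{\rm ext}(y)\big).$$

(*2*) *Let $T_1,T_2$ be maximal monotone on $X$, and put $S(x_1,x_2):=T_1x_1\times T_2x_2$ and $\Delta x:=(x,x)$. Then, for all $x\in X$ and $\varepsilon\ge0$,*

$$\Delta^*S^\varepsilon\Delta x\subset T_1^\varepsilon x+T_2^\varepsilon x\subset\Delta^*S^{2\varepsilon}\Delta x,$$

*and therefore $T_1\underset{\rm ext}{+}T_2=(\Delta^*S\Delta)_{\rm ext}$.*

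**Proof.** (*1*) A linear functional that is bounded below on a subspace vanishes there. Applied to (1), this gives

$$N_A^\varepsilon(y,Ay)=G^\perp=\ker J,\qquad\widetilde T^\varepsilon(y,x)=\{0\}\times T^\varepsilon x.$$

The first identity follows, with either $N_A$ or $N_A^\varepsilon$. The map $(y^*,x^*)\mapsto(J(y^*,x^*),x^*)$ is a $w^*$-homeomorphism that carries $J^{-1}(M)$ onto $M\times X^*$ for every $M\subset Y^*$. Hence $J^{-1}$ commutes with $w^*$-closures as well as with intersections, which gives the second identity.

(*2*) The supremum in (2) for $S$ is the sum of the corresponding suprema for $T_1$ and $T_2$, and both are nonnegative by (3). Hence

$$S^\varepsilon(x,x)\subset T_1^\varepsilon x\times T_2^\varepsilon x\subset S^{2\varepsilon}(x,x).$$

Apply $\Delta^*(u^*,v^*)=u^*+v^*$, take $w^*$-closures and intersect over $\varepsilon>0$. □
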